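# How Much Can a Gift Speed Up Rendezvous?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the search-and-rescue rendezvous problem of Leone and Alpern, two distinguishable players minimize the expected time until they meet or one finds a gift dropped by the other. On the line, with known initial distance, one gift divides the optimal time by $26/21$. We ask how large this factor can be when the search region is any metric space and the players' relative placement is a random isometry with any known distribution. For one gift the supremum is an explicit constant, $3.667\ldots$. If the players carry $k$ and $l$ gifts, with $k+l\ge1$, and finding any one ends the game, the supremum is $k+l+1+\Theta\big((1+\min\{k,l\})^{1/3}\big)$. The lower bounds come from problems in the Euclidean plane with suitable joint distributions of position and heading.

## 1 Introduction

In asymmetric rendezvous search, two players who cannot see each other are placed at random in a known region. They agree beforehand on a path for each, move with speed at most one, and try to minimize their expected meeting time. Leone and Alpern [11] allow a player to drop a *gift*, such as a supply cache, so that the game also ends when the other player finds it. On the line with initial distance $16$, the value is $26$ without gifts and $21$ when Player II has one gift (their game $G_1$). It is $20$ when each player has a gift and finding either is enough (their game $G_2^{or}$).

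These gains are modest, but the line is a special region. We ask for the largest factor by which gifts can ever reduce the rendezvous value, over all regions and all distributions of the initial placement. We call this factor the *worth* of the gifts, and write it $\rho_{k,l}$ when II has $k$ gifts and I has $l$.

A gift gives Player I two things to find instead of one, so a first guess is that it is worth $2$. The same count gives $k+l+1$ in general. The guess is always too small, although it is right to first order for many gifts. For one gift the answer is

$$
\rho^*=1+\min_{v,w\ge 1,\ vw>1}\frac{\max\left\{1+v-\frac1w,\ \ 2+4w-\frac2v-\frac2w-2\ln w\right\}}{\ln (vw)}=3.667\ldots \tag{1}
$$

Table 1 lists the results.

| Gifts of II and I | Gain on the line [11, 13] | Worth |
|---|---|---|
| $1$ and $0$ | $26/21$ | $\rho^*$ |
| $k\ge1$ and $0$ | | $k+\Theta(1)$ |
| $k$ and $l$, with $k\ge l\ge1$ | $26/20$ for $k=l=1$ | $k+l+\Theta(l^{1/3})$ |

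*Table 1. The worth of gifts, proved in Theorems 8 and 9. The implied constants are absolute.*

The upper bounds also apply when gifts must be found by both players, or when the dropped objects are only markers. In those games nothing is learned before the first meeting or find, and play lasts at least until then. The lower bounds use specially chosen distributions. We do not determine the largest gain on the line or under uniform placement, nor the exact value of $\rho_{1,1}$.

Our method is to let players without gifts imitate a strategy that uses them. A rescuer can act as his own gift by walking back to where he would have left it. Each player therefore moves back and forth along his original path, and their joint progress is a single path in a quadrant. This turns imitation into a search problem for one searcher. We solve that problem for one gift and estimate its value for many. We then construct planar rendezvous problems in which imitation is essentially the only way to meet.

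Section 2 reviews the literature and Section 3 sets up the model. Section 4 presents the imitation strategies, which give the upper bounds. Section 5 solves the search problem for one gift. Section 6 transfers lower bounds from search to rendezvous, and Sections 7 and 8 apply the transfer to one gift and to many.

## 2 Literature Review

The continuous rendezvous problem, with uncertainty described by isometries, is due to Alpern [1]. Alpern and Gal [3] solved the asymmetric problem on the line with known distance. Alpern and Beck [2] reduced the problem on the line with a general distance distribution to a one-sided search problem. Anderson and Fekete [6] studied rendezvous in the plane.

Baston and Gal [8] introduced marks left at the starting points. Gifts were introduced in [11], and Leone, Buwaya and Alpern [13] solved the gift games on the line by linear programming. Markers dropped at chosen times were treated by Leone and Alpern [12], and for unequal speeds by Leone and Cohen [14]. These papers concern particular regions. We know of no earlier bound on the gain from gifts or markers that holds in every region.

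Our search problem is a relative of randomized linear search, whose optimal ratio $4.591\ldots$ was found by Beck and Newman [9]; see also [4, 10]. Geometric strategies with a random phase, and hiding densities proportional to $1/t^2$, come from that theory. Searching randomly cut layers by randomly reversed tours is used by Angelopoulos and Lidbetter [7] to approximate competitive ratios of networks. The exchange in Section 5 is in the spirit of Smith's ratio rule [15]. Viewing two reparametrizations as one planar path is standard for the Fréchet distance [5].

## 3 Formalization of the Problem

A *rendezvous problem* consists of a metric space $Q$, a base point $O$, and a random isometry $\gamma$ of $Q$ with known distribution. The players choose $1$-Lipschitz paths $f,g:[0,\infty)\to Q$ starting at $O$. At time $t$, Player I is at $f(t)$ and Player II is at $\gamma g(t)$. The problem of [11] has $Q=\mathbb R$ and $\gamma(x)=\pm D\pm x$.

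Player II also chooses dropping times $\tau_1,\dots,\tau_k\ge0$, and Player I chooses $\sigma_1,\dots,\sigma_l\ge0$. These determine the *contact set*

$$
\Lambda=\{(t,t):t\ge0\}\ \cup\ \bigcup_i\{(t,\tau_i):t\ge\tau_i\}\ \cup\ \bigcup_j\{(\sigma_j,t):t\ge\sigma_j\}.
$$

The diagonal represents meetings, and each other ray represents the finding of one gift. We measure lengths in the $(x,y)$-plane by the norm $\|(x,y)\|=\max\{|x|,|y|\}$. The game ends at time

$$
T=\min\{\|z\|:\ z=(x,y)\in\Lambda,\ f(x)=\gamma g(y)\}.
$$

The value $\bar R_{k,l}$ is the infimum of $\mathbb ET$ over paths and dropping times. The worth of the gifts is

$$
\rho_{k,l}=\sup\ \bar R_{0,0}/\bar R_{k,l},
$$

where the supremum is over all problems with $0<\bar R_{k,l}<\infty$. Exchanging the players gives $\rho_{k,l}=\rho_{l,k}$, so we assume $k\ge\max\{l,1\}$.

A *schedule* is a $1$-Lipschitz path $\pi(s)=(x(s),y(s))$ in the quadrant $x,y\ge0$, starting at the origin. We write $T_\pi(z)$ for the first time it reaches $z$.

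**Proposition 1.** *Suppose that for every choice of dropping times there is a random schedule with $\mathbb ET_\pi(z)\le C\|z\|$ for all $z\in\Lambda$. Then $\rho_{k,l}\le C$.*

**Proof.** Given a strategy with gifts, let players without gifts follow $f(x(s))$ and $g(y(s))$. If the game with gifts ends through the point $z\in\Lambda$, these players meet by time $T_\pi(z)$. Averaging over $\pi$ and $\gamma$ gives an expected meeting time of at most $C\,\mathbb ET$. Some realization of $\pi$ does at least as well as the average. ∎

## 4 Upper bounds on the worth of gifts

Suppose first that there is one gift, dropped at time $0$. Then $\Lambda$ consists of two *rails* $a$ and $b$, with points

$$
a_p=(2p,0),\qquad b_p=(p,p).
$$

Call $(x+y)/2$ the *level* of a point and $(x-y)/2$ its *offset*. Both $a_p$ and $b_p$ have level $p$, and their offsets are $p$ and $0$. The words up and down refer to level.

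The length of a path is the total variation of its level plus that of its offset. In particular,

$$
\|a_p-a_q\|=2|p-q|,\qquad \|b_p-b_q\|=|p-q|,\qquad \|a_p-b_q\|=p+|p-q|. \tag{2}
$$

The segment from $a_p$ to $b_p$ is the *rung* at level $p$, and has length $p$. A shortest path from $a_p$ to $b_q$ follows the rails and the rung at level $\min\{p,q\}$.

For $q'\ge\max\{p,q\}$, the *trip* $[p;q,q']$ is the closed path

$$
a_p\to b_p\to b_q\to b_{q'}\to b_p\to a_p .
$$

It lasts $2(p-q)^++2q'$. For $v\ge1$ and $w>0$ put

$$
A(v,w)=v+\Big(1-\frac1w\Big)^+,\qquad B(v,w)=2+2w-\frac2v+\psi(w),
$$

where $\psi(w)=2w-2/w-2\ln w$ for $w\ge1$ and $\psi(w)=0$ for $w<1$. When $w\ge1$, these are the two expressions in (1).

**Theorem 2 (One gift).** $\rho_{1,0}\le\rho^*$.

**Proof.** Fix $v,w\ge1$ with $vw>1$. Let $\theta$ be uniform on $[0,1)$, and put $p_j=(vw)^{j+\theta}$ for $j\in\mathbb Z$. The schedule moves up rail $a$ and makes the trip $[p_j;\,p_j/w,\,vp_j]$ on reaching level $p_j$. Since $p_j/w=vp_{j-1}$, the trips cover rail $b$.

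Take $\theta=0$. The trip from level $1$ lasts $2A$ and begins at time $t_0=2+2A/(vw-1)$. Hence

$$
\begin{aligned}
T_\pi(a_p)&=2p+2A\,vw/(vw-1), &&1<p\le vw,\\
T_\pi(b_q)&=t_0+2-q, &&1/w<q\le1,\\
T_\pi(b_q)&=t_0+2-2/w+q, &&1<q\le v.
\end{aligned}
$$

Changing $\theta$ rescales the schedule. So the mean of $T_\pi(z)/\|z\|$ over $\theta$ is constant on each rail, with the respective values

$$
\frac1{\ln(vw)}\int_1^{vw}\frac{T_\pi(a_p)}{2p^2}\,dp=1+\frac{A}{\ln(vw)},\qquad
\frac1{\ln(vw)}\int_{1/w}^{v}\frac{T_\pi(b_q)}{q^2}\,dq=1+\frac{B}{\ln(vw)}.
$$

For a general dropping time $\tau$, compose the schedule with the map

$$
(x,y)\mapsto\big(x,\max\{y,\min\{x,\tau\}\}\big).
$$

This map is $1$-Lipschitz, fixes the diagonal, and sends $(t,0)$ to $(t,\tau)$ for $t\ge\tau$. The same bounds therefore hold, and Proposition 1 applies. ∎

With many gifts, neighbouring rays can share the cost of a trip.

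**Theorem 3 (Many gifts).** *There is an absolute constant $C$ such that*
$$\rho_{k,l}\le k+l+1+C(1+l)^{1/3}.$$

**Proof.** The schedule moves along the $x$-axis and makes closed detours. A detour that starts from $(s,0)$ is said to be *booked at $s$*. A fair coin decides the direction of each detour, so each point on it is reached, on average, within half its length. The detours form families that are randomized independently.

Order the times $\tau_1\le\dots\le\tau_k$, and pair the horizontal rays $2i-1$ and $2i$. Pairs with $\tau_{2i}=0$ lie on the axis and need no detour.

**1. The inner families.** For $h\in\{2^n:n\in\mathbb Z\}$, let $m_h$ be the number of rays in pairs with $h\le\tau_{2i}<2h$. If $m_h>0$, family $h$ serves the points of these rays with $x\ge h$.

Choose $\theta_h$ uniformly in $[0,1)$. For every $\xi\in\theta_h+\mathbb Z$ with $\xi\ge\frac12$, form the block

$$
\big[h(\xi-\tfrac12)^2,\ h(\xi+\tfrac12)^2\big].
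$$

Its length is $2h\xi$. Book a detour at the point $s=h(\xi^2-\frac1{12})$ of this block.

The detour covers the block on all $m_h$ horizontal lines. It first takes the pairs in increasing order of $y$, going from $x=s$ to the left end along one line and returning along the other. It then takes them in decreasing order and does the same on the right. Its length is at most $2h\xi m_h+4h$.

The values of $\xi$ have intensity one. For fixed $s$, put $\xi_s=(s/h+\frac1{12})^{1/2}$. The expected length booked in $[0,s]$ is zero if $h>6s$. Otherwise it is at most

$$
\int_{1/2}^{\xi_s}(2h\xi m_h+4h)\,d\xi\le m_hs+4\sqrt{hs}. \tag{3}
$$

The terms $4\sqrt{hs}$ sum to $O(s)$ over $h\le6s$.

Now take a point served by this family, of norm $t=h\eta^2$ with $\eta\ge1$. The parameter $\xi$ of its block is uniform on $[\eta-\frac12,\eta+\frac12]$, so its booking point has mean $t$. The midpoint of its block has mean $t+h/3$, and the left end of the first block has mean $h/3$. At most $2\eta$ detours of the family begin before the point is reached. The expected time spent in this family until then is therefore at most
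$$m_ht+8h\eta\le(m_h+8)t.$$

**2. The outer family.** It remains to serve the diagonal, the vertical rays, and the segments
$$\{(t,\tau_{2i-1}):\tau_{2i-1}\le t\le\tau_{2i}\},$$
where $\tau_{k+1}=\infty$ if $k$ is odd. These segments lie on one monotone staircase, whose part of norm at most $t$ has length at most $2t$.

Put $\varepsilon=(1+l)^{-1/3}$ and $\kappa=(2/\varepsilon)\sinh(\varepsilon/2)=1+O(\varepsilon^2)$. Choose a new uniform phase $\theta$. For $\xi\in\theta+\mathbb Z$, form the block $[e^{\varepsilon(\xi-1/2)},e^{\varepsilon(\xi+1/2)}]$, of length $\varepsilon\kappa e^{\varepsilon\xi}$, and book a detour at $s=e^{\varepsilon\xi}/\kappa$.

This detour covers the diagonal and the staircase as far as the end of the block. It also covers the block on each vertical ray that meets it, taking these rays in order and in alternating directions. Its length is at most $(l\varepsilon\kappa+O(1))e^{\varepsilon\xi}$. Integrating in $\xi$, the expected length booked in $[0,s]$ is at most

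$$
\big(l\kappa^2+O(1/\varepsilon)\big)s=\big(l+O(1/\varepsilon)\big)s, \tag{4}
$$

because $l\varepsilon^2\le1/\varepsilon$.

For a point of norm $t$ served by this family, the booking point again has mean $t$. The midpoint of its block has mean $\kappa\cosh(\varepsilon/2)\,t=(1+O(\varepsilon^2))t$. So the expected time spent in this family before the point is reached is at most $(l+O(1/\varepsilon))t$.

**3. The total.** Fix $z\in\Lambda$ of norm $t$, and let $s$ be its booking point, with $s=t$ if $z$ is on the axis. The time spent on the axis has mean $\mathbb Es=t$. The time spent in the family of $z$ was bounded above. The other families are independent of $s$, so (3) and (4) apply to them conditionally on $s$. Since $\sum m_h\le k$, adding gives
$$\mathbb ET_\pi(z)\le\big(1+k+l+O(1/\varepsilon)\big)t.$$
Proposition 1 completes the proof. ∎

## 5 Optimal schedules when there is one gift

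We now find a distribution on the two rails against which the ratio $\rho^*$ cannot be improved asymptotically. The first step is to choose the weights of the rails.

**Proposition 4.** *We have $3.6670<\rho^*<3.6672$, and there is $\beta\in(\frac13,\frac12)$ such that*

$$
(1-\beta)A(v,w)+\beta B(v,w)\ge(\rho^*-1)\ln(vw)\qquad\text{for all }v\ge1,\ w>0. \tag{5}
$$

**Proof.** For $w_0\in[1.3469,1.3470]$, let $v_0$ be the larger root of
$$v_0+2/v_0=4w_0+1-1/w_0-2\ln w_0.$$
This equation says that $A=B$ at $(v_0,w_0)$. Define $\beta$ and $c$ by the linear equations

$$
c=(1-\beta)v_0+\frac{2\beta}{v_0}=\beta(4w_0-2)+\frac{1+\beta}{w_0}. \tag{6}
$$

Throughout the interval, $4.616<v_0<4.617$, $0.46<\beta<0.47$ and $c>2.6$.

The function $\Phi=(1-\beta)A+\beta B-c\ln(vw)$ is a function of $v$ plus a function of $w$. We have

$$
v^2\Phi_v=(1-\beta)v^2-cv+2\beta,\qquad w^2\Phi_w=4\beta w^2-(c+2\beta)w+1+\beta\quad(w>1).
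$$

Both quadratics are negative at $1$. By (6), their unique roots above $1$ are $v_0$ and $w_0$. For $w<1$ we have $\Phi_w=2\beta-c/w<0$. Thus $(v_0,w_0)$ minimizes $\Phi$ over $v\ge1$, $w>0$, and the minimum is $A(v_0,w_0)-c\ln(v_0w_0)$.

| $w_0$ | $v_0$ | $\beta$ | $c$ | $A(v_0,w_0)/\ln(v_0w_0)$ |
|---|---|---|---|---|
| 1.3469 | 4.61630 | 0.46599 | 2.66702 | 2.66710 |
| 1.3470 | 4.61663 | 0.46600 | 2.66716 | 2.66710 |

*Table 2. Values at the endpoints, rounded to five decimals.*

By Table 2 the minimum changes sign, so it vanishes for some $w_0$. For that choice,
$$\max\{A,B\}\ge(1-\beta)A+\beta B\ge c\ln(vw)$$
everywhere, with equality at $(v_0,w_0)$. Hence $c=\rho^*-1$, which proves (5).

In the first row of the table $\Phi$ is positive everywhere, so $\rho^*>3.6670$. The last column gives $\rho^*<3.6672$. ∎

Fix this $\beta$ and put $\alpha=(1-\beta)/2$, so that $\alpha\le\beta\le4\alpha$. Let $\mu$ have mass $\alpha\,dp/p^2$ on rail $a$ and $\beta\,dp/p^2$ on rail $b$, at levels $p\ge1$.

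For $N>1$, a *tour* is a finite unit-speed path from $a_1$ to $a_N$, along the rails and finitely many rungs, that stays at levels in $[1,N]$ and covers both rails at these levels. Let $U(t)$ be the $\mu$-mass not visited by time $t$, including the mass above level $N$. The *cost* of a tour of duration $t_{\rm end}$, with first visiting times $T(z)$, is

$$
J=\int_0^{t_{\rm end}}U(t)\,dt=\int_{\text{levels}\le N}T(z)\,d\mu(z)+\frac{\alpha+\beta}{N}\,t_{\rm end}.
$$

A tour may use a rung to skip part of a rail and come back for it much later. We show that this never helps. Regard $b_1$ as visited at the start, and call a tour *orderly* if it obeys two rules.

1. Every crossing from $b$ to $a$ lands in the part of $a$ already visited.
2. If a crossing lands at $b_r$ when $b$ has been visited only up to level $r_0<r$, the tour at once goes down to $b_{r_0}$ and back to $b_r$.

Except during the movements in rule 2, the visited part of each rail is then an initial segment.

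**Proposition 5.** *For every tour there is an orderly tour of no greater cost.*

**Proof.** Consider the first crossing that breaks a rule. Suppose it lands at time $t_0$ at the point $z_0$ of level $r$. The arrival rail has an unvisited *gap* between levels $r_0$ and $r$. All other unvisited mass lies above level $r$. Put $\Delta=r-r_0$. We measure the *size* of a part of the gap by the Lebesgue measure of its levels.

A *dip* is a maximal time interval after $t_0$ spent below level $r$. Form the *raised continuation* of the tour by deleting each dip that begins and ends on the same rail, and replacing each other dip by the rung at level $r$.

A dip that visits a part of the gap of size $\delta$ has level variation at least $2\delta$. If it changes rails, it also has offset variation at least $r$. So it is at least $2\delta$ longer than its replacement.

The new tour fills the gap immediately. If the gap is on $b$, it goes down to $b_{r_0}$ and back. If the gap is on $a$, it replaces the crossing by $b_r\to b_{r_0}\to a_{r_0}\to a_r$, reaching $a_{r_0}$ at time $t_0$. In both cases it is at $z_0$ at time $t_0+2\Delta$, and it then follows the raised continuation.

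In what follows, $T$ refers to the old tour. For $z$ in the gap, let $M(z)$ be the mass above level $r$ first visited between $t_0$ and $T(z)$. Take the raised continuation up to the dip in which $z$ is found, and close it at $z_0$, if necessary, with the rung at level $r$. This closed path stays at levels at least $r$ and covers the mass $M(z)$. Let $L(z)$ be its length.

**1. The loss.** A point above level $r$ is delayed by at most twice the size of the part of the gap that the old tour finds after it. For the same reason, the end of the tour is not delayed. By Fubini's theorem the delays cost at most
$$2\int_{\rm gap}M\,dp.$$

**2. The gain.** Suppose the gap is on $b$. By (2), whichever rail the dip starts on,
$$T(b_p)\ge t_0+L(b_p)+(r-p).$$
The new visiting time is $t_0+(r-p)$.

Suppose the gap is on $a$, and let $s(z)$ be the size of the part of it found before $z$. A dip starting at $b_r$ needs time at least $r$ to reach rail $a$, and covering a part of size $\delta$ on $a$ takes time at least $2\delta$. Together with the excess length of the earlier dips, this gives
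$$T(z)\ge t_0+L(z)+2s(z).$$
The new visiting time of $a_p$ is $t_0+2(p-r_0)$. The set where $s(z)\le\delta$ has size at most $\delta$, and the density of $\mu$ decreases with the level. Therefore $\int_{\rm gap}s\,d\mu\ge\int_{\rm gap}(p-r_0)\,d\mu$.

In both cases the gain on the gap is at least
$$\int_{\rm gap}L\,d\mu\ge\frac m{r^2}\int_{\rm gap}L\,dp,$$
where $m=\alpha$ for a gap on $a$ and $m=\beta$ for a gap on $b$.

**3. The comparison.** It suffices to show that $M\le mL/(2r^2)$ at each point of the gap. Let $r+h$ be the highest level of the closed path. Let $r+h_a$ be its highest level on $a$, with $h_a=0$ if it avoids $a$. Then

$$
M\le\frac{\alpha h_a}{r^2}+\frac{\beta h}{r(r+h)}.
$$

There are three cases.

- The path starts on $b$. Then $L\ge2h+2h_a$, and $\alpha\le\beta$ gives the claim.
- The path stays on $a$. Then $L\ge4h$ and $M\le\alpha h/r^2$.
- The path starts on $a$ and visits $b$. Then $L\ge2h+2(r+h_a)$. Since $4hr\le(r+h)^2$ and $\beta\le4\alpha$, we get $M\le\alpha(h_a+r+h)/r^2\le\alpha L/(2r^2)$.

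So the cost does not increase. The crossing now obeys the rules, earlier crossings are unchanged, and the number of later crossings has not grown. Finitely many repetitions give an orderly tour. ∎

**Corollary 6.** *Every tour has cost $J\ge\rho^*\ln N$.*

**Proof.** We may assume the tour is orderly. We first reduce it to a sequence of trips, and then compute the cost.

**1. Reduction to trips.** The highest visited level of $a$ grows only while the tour moves up that rail. So every visit to $b$ lies in a maximal closed subpath, from some $a_p$ to itself, during which that highest level stays equal to $p$.

Consider the subpaths that find new points of $b$. Let their levels be $p_1<\dots<p_n$. Let $q'_j$ be the highest visited level of $b$ after the $j$th of them, and put $q_j=\max\{q'_j,p_j\}$. Set $q_0=q'_0=1$, and note that $q_n=N$.

Replace the $j$th subpath by the trip $[p_j;q_{j-1},q_j]$, and otherwise move straight up $a$. The subpath visits $a_{p_j}$, $b_{q'_{j-1}}$ and $b_{q'_j}$. Its variations of level and offset show that it lasts at least $2(p_j-q'_{j-1})^++2q_j$. Since $q_{j-1}\ge q'_{j-1}$, the trip is no longer.

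Now let $b_q$ be first found in this subpath. If $q\le q_{j-1}$, an earlier trip has found it. If $q_{j-1}<q\le p_j$, the trip reaches it by a shortest path. Otherwise $q>p_j$. All crossings of the subpath are at levels at most $p_j$, so it reaches $b_q$ only after all lower points of $b$. This takes time at least $2(p_j-q'_{j-1})^++q$, while the trip takes $2(p_j-q_{j-1})^++q$.

Thus no point is delayed, and neither is the end of the tour.

**2. The cost of the trips.** Put $v_j=q_j/p_j\ge1$ and $w_j=p_j/q_{j-1}$, so that $\prod_jv_jw_j=N$.

The unvisited mass of $a$ contributes $2\alpha\ln N$ to $J$ during the movement along $a$. It contributes $2\alpha A(v_j,w_j)$ during trip $j$.

During the movement along $a$, the unvisited mass of $b$ contributes

$$
\sum_{j=0}^n\frac{2\beta(p_{j+1}-p_j)}{q_j}=2\beta\sum_{j=1}^n\Big(w_j-\frac1{v_j}\Big),
$$

where $p_0=1$ and $p_{n+1}=N$. During a trip with $w\le1$ it contributes $\beta(1+\ln(vw)+1)$, from the approach, the search and the return. During a trip with $w>1$ it contributes

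$$
\beta\Big[w+\Big(w-\frac1w-\ln w\Big)+\Big(1-\frac1w\Big)+\ln v+1\Big].
$$

These five terms come from the rung, the descent, the climb back to level $p_j$, the further climb and the return. In both cases the contribution equals $\beta(2+\ln(vw)+\psi(w))$.

Adding, and using $2\alpha=1-\beta$ and (5), we obtain

$$
J=\ln N+\sum_{j=1}^n\big[(1-\beta)A(v_j,w_j)+\beta B(v_j,w_j)\big]\ge\rho^*\ln N. \qquad ∎
$$

## 6 Bounding the worth from below

Players without gifts are not obliged to imitate anything, so a lower bound for schedules is not yet a lower bound for rendezvous. We bridge the two by rotating Player II's path through a random angle about the point where it crosses that of Player I. Almost surely, that point is then the only place where they can meet.

**Theorem 7 (Transfer to the plane).** *Fix dropping times for $k$ and $l$ gifts. Let $\nu$ be a nonzero finite measure on a bounded part of $\Lambda$, with a density with respect to length. Then*

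$$
\rho_{k,l}\ge\frac{\inf_\pi\int T_\pi\,d\nu}{\int\|z\|\,d\nu}.
$$

*This remains true if the supremum defining $\rho_{k,l}$ is restricted to problems in the Euclidean plane.*

**Proof.** Normalize $\nu$ to a probability measure and fix $0<\lambda<1$. Take $Q=\mathbb C$ and $O=0$. Nature draws $z=(x,y)$ from $\nu$, draws $\omega$ independently and uniformly from the unit circle, and sets

$$
\gamma(\zeta)=x+\omega(\zeta-\lambda y).
$$

The straight paths $f(t)=t$ and $g(t)=\lambda t$ satisfy $f(x)=\gamma g(y)$. Hence $\bar R_{k,l}\le\int\|z\|\,d\nu$. Also $\bar R_{k,l}>0$, because the starting points are almost surely distinct.

Now let $f,g$ be arbitrary paths used without gifts. We claim that, almost surely, a meeting at time $s$ requires

$$
f(s)=x,\qquad g(s)=\lambda y. \tag{7}
$$

Consider one ray of $\Lambda$, and write its points as $(x_0,y_0)+t(e_1,e_2)$, where $(e_1,e_2)$ is $(1,0)$, $(0,1)$ or $(1,1)$. Put $u_1=f(s)-x_0$ and $u_2=g(s)-\lambda y_0$. The players meet at time $s$ exactly when

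$$
t=H_\omega(s):=\frac{u_1-\omega u_2}{e_1-\lambda\omega e_2}.
$$

The denominator is nonzero because $0<\lambda<1$. The number $H_\omega(s)$ is real exactly when

$$
\operatorname{Im}(e_1u_1+\lambda e_2u_2)=\operatorname{Im}\big(\omega(e_1u_2-\lambda e_2\bar u_1)\big).
$$

For fixed $s$ this holds for at most two values of $\omega$, unless
$$e_1u_2=\lambda e_2\bar u_1\quad\text{and}\quad\operatorname{Im}(e_1u_1+\lambda e_2u_2)=0.$$
Call $s$ *aligned* in that case.

At an aligned time, $(u_1,u_2)=t'(e_1,\lambda e_2)$ for some real $t'$. This is immediate for horizontal and vertical rays. For the diagonal it follows from $u_2=\lambda\bar u_1$ and $(1-\lambda^2)\operatorname{Im}u_1=0$. Then $H_\omega(s)=t'$, so a meeting at an aligned time implies (7).

By Fubini's theorem, for almost every $\omega$ the non-aligned times at which $H_\omega$ is real form a null set. Since $H_\omega$ is Lipschitz, their image is a null set of values of $t$. As $\nu$ has a density, the claim follows.

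Finally,
$$\pi(s)=\big((\operatorname{Re}f(\lambda s))^+,\ \lambda^{-1}(\operatorname{Re}g(\lambda s))^+\big)$$
is a schedule. By (7), the meeting time is almost surely at least $\lambda T_\pi(z)$. Thus $\bar R_{0,0}\ge\lambda\inf_\pi\int T_\pi\,d\nu$, and we let $\lambda\to1$. ∎

The bound also survives a small detection radius. In a fixed planar problem, let the radius tend to zero and take nearly optimal paths without gifts. A subsequence converges locally uniformly, and Fatou's lemma shows that the lower limit of the values is at least $\bar R_{0,0}$. A positive radius can only lower the value with gifts.

## 7 Application of Theorem 7 to one gift

**Theorem 8.** *The worth of one gift is $\rho_{1,0}=\rho^*=3.667\ldots$. The supremum is the same over problems in the Euclidean plane.*

**Proof.** Theorem 2 gives the upper bound. For the lower bound, drop the gift at time $0$ and let $\nu$ be the restriction of $\mu$ to levels in $[1,N]$. Then
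$$\int\|z\|\,d\nu=(2\alpha+\beta)\ln N=\ln N.$$

Let $\pi$ be a schedule and put $I=\int T_\pi\,d\nu$. We show that $I\ge\rho^*\ln N-O(\sqrt{\ln N})$, so we may assume $I\le4\ln N$. At time $t^*=N\sqrt{\ln N}$, the unvisited $\nu$-mass is at most $I/t^*\le4\sqrt{\ln N}/N$.

Stop $\pi$ at its last visit to the support of $\nu$ in $[0,t^*]$. Start it from $a_1$ instead of the origin, which delays it by at most $2$. Replace each passage outside the support by a shortest path along rails and rungs, and traverse the result at unit speed. By (2) this causes no further delay. Only finitely many rungs are used, since the two segments of the support are at distance at least $1$.

Complete this path to a tour in additional time $O(N)$. Its cost satisfies

$$
J\le I+O(1)+O(N)\cdot\frac{4\sqrt{\ln N}}N+\frac{t^*+O(N)}N=I+O(\sqrt{\ln N}).
$$

Corollary 6 gives the required bound on $I$. Apply Theorem 7 and let $N\to\infty$. ∎

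## 8 Application of Theorem 7 to many gifts

**Theorem 9.** *There is an absolute constant $C$ such that, for all $k\ge\max\{l,1\}$,*

$$
k+l+1+\tfrac1{432}(1+l)^{1/3}\ \le\ \rho_{k,l}\ \le\ k+l+1+C(1+l)^{1/3}.
$$

*The lower bound holds already for problems in the Euclidean plane.*

**Proof.** The upper bound is Theorem 3. For the lower bound, put $K=k+l+1$ and $\varepsilon=(1+l)^{-1/3}$, and choose distinct dropping times in $[0,1]$.

The points of $\Lambda$ with $4\le\|z\|\le N$ form $K$ disjoint segments. We call these points *targets* and divide them into two groups. The $k$ horizontal segments have $y\le1$, and the other $l+1$ segments have $y=\|z\|$. Each group contains at least $(l+1)/2$ segments.

Write $t=\|z\|$, let $dz$ denote length, and take $d\nu=dz/t^2$ on the targets. Then $\int\|z\|\,d\nu=K\ln(N/4)$. For a schedule with $\int T_\pi\,d\nu<\infty$, put $u=T_\pi(z)/K$. Expanding the square gives the identity

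$$
\frac1K\int T_\pi\,d\nu=2K\ln\frac N4-\int\frac{dz}u+\int\frac{(u-t)^2}{t^2u}\,dz. \tag{8}
$$

A schedule covers length at rate at most one, and no target is found before time $4$. The total length of the targets is less than $KN$. Hence, for any measurable set of times $W\subset[4,KN]$,

$$
\int_{T_\pi(z)\notin W}\frac{dz}u\le K\ln N-K\int_W\frac{ds}s+O_K(1). \tag{9}
$$

Consider the *windows* $(X,(1+3\varepsilon)X)$ contained in $[4,N]$, where $X=4(1+3\varepsilon)^j$. Their number $n$ is at least $(\ln N)/(3\varepsilon)-O_K(1)$. Call a window *mixed* if each group has a target with $t$ in the middle third of the window and $u$ in the window. There are two cases.

**1. At least half the windows are mixed.** For a mixed window, the schedule passes between $y\le1$ and $y\ge X$ during the time interval $(KX,K(1+3\varepsilon)X)$. In that interval it spends time at least $X/2-1\ge X/4$ in the strip $1<y<X/2$. Let $W$ be the union of these sets of times. Each mixed window adds at least $1/(16K)$ to $\int_Wds/s$.

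A target found during $W$ has $t=y<X/2$ and $u>X$. Thus $(u-t)^2\ge t^2$, and its net contribution to the last two terms of (8) is nonnegative. Applying (9) to the other targets shows that (8) is at least
$$K\ln N+n/32-O_K(1).$$

**2. At least half the windows are not mixed.** For such a window, one of the groups has $u$ outside the window whenever $t$ is in its middle third. These targets have total length at least $(l+1)\varepsilon X/2$.

The function $(u-t)^2/(t^2u)$ increases as $u$ moves away from $t$. On these targets it is therefore at least
$$\frac{(\varepsilon X)^2}{(3X)^2\cdot4X}=\frac{\varepsilon^2}{36X}.$$
So each such window adds at least $(l+1)\varepsilon^3/72=1/72$ to the last integral in (8). Using (9) with $W$ empty shows that (8) is at least
$$K\ln N+n/144-O_K(1).$$

In both cases

$$
\frac1K\int T_\pi\,d\nu\ge\Big(K+\frac1{432\,\varepsilon}\Big)\ln N-O_K(1).
$$

Apply Theorem 7 and let $N\to\infty$. ∎
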